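# Maximal energy collection with a limited number of rotations: a faster exact algorithm and NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A solar tracker that may rotate only $m$ times must choose which angular intervals of its ray incidence function to use. Díaz-Báñez, Higes-López, Pérez-Cutiño and Valverde formalized this choice as the Maximal Energy Collection (MEC)-Problem. They solved it in $O(n^2m\omega)$ time for a function with $n$ steps of integer length on $[0,\omega]$, and conjectured that it is NP-hard for arbitrary step lengths. For integer step lengths, we give a deterministic exact algorithm running in $O(k\omega\min\{m,k,\log\omega\})$ time, where $k\le\lceil n/2\rceil$ is the number of local maxima. We also prove the conjecture, even for functions with values in $\{0,1\}$ and integer step lengths written in binary. For arbitrary rational step lengths, we show that the problem is polynomial for every fixed $k$ and admits a $(1-\varepsilon)$-approximation in $O(n+\varepsilon^{-4})$ time. Moreover, $O(n)$ time suffices to find a schedule with $m+1$ rotations that collects at least as much as the best schedule with $m$. Running times count arithmetic operations.

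## 1. Introduction

The collectors of a parabolic trough plant follow the Sun by discrete rotations. Each rotation wears the structure and its pipe joints, so operators want to collect as much energy as possible with few movements. Between two rotations, the angle between the Sun and the collector sweeps an interval, and the energy collected is the area under the ray incidence function over that interval.

Díaz-Báñez et al. (2024) introduced the resulting optimization problem under constant weather conditions. For a unimodal function with $n$ steps, they solved it in $O(n)$ time. Optical errors create further local maxima, and their main result for this case is an $O(n^2m\omega)$ algorithm. Here $m$ is the number of movements, $\omega$ is the angular range, and the steps must have integer length. They left open the complexity of the problem without the last restriction.

### 1.1. Contributions

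Let $k$ be the number of local maxima of the incidence function. Our results are the following.

- For integer step lengths, we solve the problem exactly in $O(k\omega\min\{m,k,\log\omega\})$ time (Theorem 9). This improves the earlier bound by a factor of order at least $\max\{n,\,m,\,nm/\log\omega\}$. In particular, the time is $O(k\omega\log\omega)$ for all $n$ and $m$, and $O(\omega)$ for fixed $k$.

- For integer step lengths and heights polynomial in $\omega$, any deterministic $O(L^\rho)$ algorithm for $(\max,+)$-convolution, with $\rho>1$, gives an $O(\omega^\rho)$ algorithm (Theorem 11). This is the better bound when $k$ is close to $\omega$.

- For rational step lengths, the problem is polynomial for every fixed $k$ (Theorem 12). For any $k$, the optimal energy can be matched in $O(n)$ time using one extra movement (Theorem 14). It can be approximated within $1-\varepsilon$ in $O(n+\varepsilon^{-4})$ time without the extra movement (Theorem 15).

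- With binary input, the decision problem is NP-complete, even for $\{0,1\}$-valued functions (Theorem 16). This proves the conjecture of Díaz-Báñez et al. (2024).

### 1.2. Overview

Section 2 reviews earlier work and the origin of our tools, and Section 3 fixes the notation. Section 4 treats steps of integer length, and Section 5 treats steps of rational length. Section 6 proves NP-hardness. Section 7 lists open questions.

## 2. Related work

The closest work is that of Díaz-Báñez et al. (2024). They show that all intervals but one of an optimal solution can start and end at edges of steps and contain a local maximum. They then run a dynamic program over $O(n^2)$ candidate intervals and treat the exceptional interval separately. We keep their division into two tasks, but use a different class of intervals and never enumerate it. They also prove NP-hardness of a variant in which all endpoints must be edges and the length budget is independent of the domain. Our reduction needs neither modification. Díaz-Báñez et al. (2025) later studied a two-variable model with changing weather and solved it in $O(|V|m)$ time on a grid with vertex set $V$. The size of that grid is quadratic in the angular resolution.

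Once the best interval of every length is known, the problem becomes an unbounded knapsack problem with a cardinality constraint and up to $\omega$ items. The integer programming algorithm of Jansen and Rohwedder (2019) solves it in time roughly quadratic in $\omega$. Repeated squaring solves it with $O(\log m)$ $(\max,+)$-convolutions. Alman and Vassilevska Williams (2026) made this convolution truly subquadratic for polynomially bounded integers. Zhou (2026, Lemma 3.9), using an algorithm of Liu, obtains the deterministic exponent $1.834$. Theorem 9 is polynomially faster than this route whenever $k\le\omega^{0.83}$, and Theorem 11 removes the factor $\log m$ from it.

Several of our tools come from the knapsack literature. Convolution with a concave sequence takes linear time by the matrix searching of Aggarwal et al. (1987), as used by Kellerer and Pferschy (2004) and Axiotis and Tzamos (2019). The logarithmic bound in Lemma 4 is the argument of Eisenbrand and Shmonin (2006), which Deng et al. (2023) apply to unbounded knapsack. Splitting multiplicities by parity appears in Jansen and Rohwedder (2019), and Lemma 10 resembles the halving used by Bringmann (2017) for unbounded subset sum. Section 5 uses Lagrangian relaxation, the prune-and-search method of Megiddo (1983), and the profit rounding of Ibarra and Kim (1975). Related convex hull computations for intervals were studied by Bernholt et al. (2009).

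## 3. Problem formulation

Let $f:[0,\omega)\to\mathbb Z_{\ge0}$ be a step function with $n$ steps, not identically zero. The endpoints of its steps, including $0$ and $\omega$, are its *edges*. Put $F(x)=\int_0^x f$. An interval $t=[a,b]\subseteq[0,\omega]$ has *length* $l_t=b-a$ and *gain* $g_t=F(b)-F(a)$. The length and gain of a multiset of intervals are the sums over its members.

**Problem 1** (MEC-Problem; Díaz-Báñez et al., 2024). *Given $f$ and an integer $m\ge1$, find a multiset of at most $m$ subintervals of $[0,\omega]$ with length at most $\omega$ and maximum gain.*

Intervals may overlap or repeat. We allow intervals of length zero, so a solution may be assumed to have exactly $m$ members. The optimal gain is denoted by $I^*$, and solutions are output as lists of intervals with multiplicities. Explicit running times count arithmetic operations and comparisons. Polynomiality and NP-hardness refer to the binary encoding of the input.

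Merge adjacent steps of equal height. A *local maximum* is a step higher than each of its neighbours, and $k$ is the number of local maxima. The *peak* $p_i$ is the left edge of the $i$-th local maximum. For $1\le i<k$, the *valley* $v_i$ is the left edge of the lowest step between $p_i$ and $p_{i+1}$. Setting $v_0=0$ and $v_k=\omega$, we have
$$0=v_0\le p_1<v_1<p_2<\dots<p_k<v_k=\omega .$$
We call $[v_{i-1},p_i]$ the $i$-th *ascent* and $[p_i,v_i]$ the $i$-th *descent*. The function $f$ is non-decreasing on $[v_{i-1},p_i)$ and non-increasing on $[p_i,v_i)$. Thus $F$ is convex on ascents and concave on descents.

For arrays $A,B$ indexed by $\{0,\dots,L\}$, their $(\max,+)$-convolution is
$$(A\oplus B)(l)=\max_{0\le x\le l}\{A(l-x)+B(x)\},\qquad 0\le l\le L.$$
This operation is associative, and $B^{\oplus j}$ denotes the convolution of $j$ copies of $B$. An array is *concave* if its consecutive differences are non-increasing. We use the following known result.

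**Fact 1** (Aggarwal et al., 1987; see Axiotis and Tzamos, 2019). *If $B$ is concave and $A$ is arbitrary, then $A\oplus B$, with a maximizing index for each entry, can be computed in $O(L)$ time.*

## 4. Maximal energy collection with steps of integer length

In this section all edges are integers and $\omega\ge2$. We tabulate $F$ at the integers in $O(\omega)$ time. An *integer interval* is one with integer endpoints.

**Definition 1.** A left endpoint is *misplaced* if it lies in the interior of a descent. A right endpoint is *misplaced* if it lies in the interior of an ascent. An integer interval that contains a peak is *regular* if it has no misplaced endpoint, and *semi-regular* if it has at most one.

By considering the first and last peaks in an integer interval $[a,b]$, we obtain two equivalent descriptions:

- It is regular if and only if $a$ lies in the $i$-th ascent and $b$ in the $j$-th descent for some $i\le j$.
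- It is semi-regular if and only if, for some $i$, either $v_{i-1}\le a\le p_i\le b$ or $a\le p_i\le b\le v_i$.

### 4.1. Properties

**Lemma 1.** *Some optimal solution consists of integer intervals.*

*Proof.* Take an optimal solution $[a_i,b_i]$, $1\le i\le m$. An interval that contains no integer lies inside a unit cell, where $f$ is constant. Shift it left until its left endpoint is an integer. Now $\lceil a_i\rceil\le\lfloor b_i\rfloor$ for all $i$.

Let every endpoint vary between the floor and the ceiling of its present value, subject to $\sum_i(b_i-a_i)\le\omega$. Every point of this polytope is a feasible solution, and the gain is affine on it, so some vertex is optimal. A vertex has at most one coordinate strictly between its bounds. If it has one, the length constraint is tight. This constraint has coefficients $\pm1$ and an integer right-hand side, so that coordinate is an integer too. □

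**Lemma 2.** *For every integer interval there is an integer interval that contains a peak, has the same length, and has at least the same gain.*

*Proof.* Suppose that $[a,a+l]$ contains no peak, and put $h(x)=F(x+l)-F(x)$. For integer $x$,
$$h(x+1)-h(x)=f(x+l)-f(x).$$
If the interval lies left of $p_1$ or right of $p_k$, sliding it to that peak does not decrease $h$. Otherwise $p_i<a\le a+l<p_{i+1}$ for some $i$.

Let $p_i\le x<x'<p_{i+1}-l$ be integers with $f(x+l)>f(x)$. Then $x+l\ge v_i$. We claim that $f(x'+l)\ge f(x')$. This is clear if $x'\ge v_i$, and otherwise
$$f(x')\le f(x)<f(x+l)\le f(x'+l).$$
So once $h$ increases on the integers of $[p_i,p_{i+1}-l]$, it never decreases again. Its maximum there is attained at an end, where the interval contains a peak. □

**Theorem 3.** *Some optimal solution consists of $m-1$ regular intervals and one semi-regular interval.*

*Proof.* By Lemmas 1 and 2, some optimal solution consists of integer intervals that contain peaks. Choose one with the fewest misplaced endpoints.

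A misplaced left endpoint $a$ can move throughout its descent without its interval losing a peak, and its contribution $-F(a)$ to the gain is convex there. Likewise, a misplaced right endpoint $b$ can move throughout its ascent, where $F(b)$ is convex.

Suppose that two endpoints are misplaced, possibly in the same interval. Move one so as to add $x$ to the length, and the other so as to subtract $x$. The admissible values of $x$ form a segment with integer ends that contains $0$, and the gain is convex in $x$. At one end of this segment the gain is no smaller, and one of the two endpoints has reached a peak or a valley. This contradicts our choice. □

For $0\le l\le\omega$, let $R_j(l)$ be the maximum gain of $j$ regular intervals of total length at most $l$. The interval $[p_1,p_1]$ is regular, so these arrays are finite and non-decreasing. Also $R_0=0$ and $R_{j+1}=R_j\oplus R_1$. Put
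$$\sigma=\min\{4k,\ 5+\lfloor2\log_2(\omega+1)\rfloor\}.$$

**Lemma 4.** *Every value $R_j(l)$ is attained by a multiset with at most $\sigma$ distinct intervals.*

*Proof.* Take a multiset attaining $R_j(l)$ with the least number $d$ of distinct intervals.

First we bound $d$ in terms of $l$. Consider the $2^d$ subsets of the distinct intervals. If $2^d>(d+1)(l+1)$, two different subsets have the same cardinality and the same length. Deleting their common part leaves disjoint nonempty sets $X,Y$ with this property. Say the gain of $X$ is at most that of $Y$, and let $c$ be the least multiplicity of a member of $X$. Replacing $c$ copies of $X$ by $c$ copies of $Y$ preserves cardinality and length, does not decrease the gain, and decreases $d$. Hence $2^d\le(d+1)(l+1)$. Since $d+1\le2^{d/2}$ for $d\ge6$, we get $d\le\max\{5,2\log_2(l+1)\}$.

Next we show that $d\le4k$. If two left endpoints $a$ and $a'\ge a+2$ lie in the same ascent, replace them by $a+1$ and $a'-1$. The length is unchanged, and the gain changes by $f(a'-1)-f(a)\ge0$. Treat right endpoints in the same descent symmetrically. Each move decreases the sum of the squared endpoints, so the process stops. At that point there are at most $2k$ distinct left endpoints and at most $2k$ distinct right endpoints.

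Sort the two lists of endpoints and pair them in order. This preserves length and gain. Suppose the $r$-th right endpoint lies in the $i$-th descent. Then at least $r$ left endpoints lie in the first $i$ ascents, so the $r$-th new interval is regular. Along the sorted order, each of the two endpoints changes at most $2k-1$ times. There are therefore fewer than $4k$ distinct intervals. □

### 4.2. The approach

Let $Q(l)$ be the maximum gain of a semi-regular interval of length at most $l$. Theorem 3 gives
$$I^*=(R_{m-1}\oplus Q)(\omega).\tag{1}$$
It remains to solve two tasks.

Task 1: Compute $R_{m-1}$ on $\{0,\dots,\omega\}$.

Task 2: Compute $Q$ on $\{0,\dots,\omega\}$.

Both use the arrays
$$U_i(x)=F(p_i)-F(\max\{p_i-x,v_{i-1}\}),\qquad V_i(x)=F(\min\{p_i+x,v_i\})-F(p_i).$$
The differences of each array are non-negative and non-increasing along the ascent or descent, and zero afterwards. Hence $U_i$ and $V_i$ are concave.

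**Theorem 5.** *Task 2 can be solved in $O(k\omega)$ time.*

*Proof.* Put $U_i'(x)=F(p_i)-F(\max\{p_i-x,0\})$ and $V_i'(x)=F(\min\{p_i+x,\omega\})-F(p_i)$. By the description of semi-regular intervals, $Q$ is the pointwise maximum of the $2k$ arrays $V_i'\oplus U_i$ and $U_i'\oplus V_i$. Fact 1 computes each in $O(\omega)$ time, together with intervals attaining its entries. □

For Task 1, we first show how to add one regular interval by a sweep over the peaks.

**Lemma 6.** *Let $A$ be a non-decreasing array on $\{0,\dots,L\}$, with $1\le L\le\omega$. Then $A\oplus R_1$, with a maximizing regular interval for each entry, can be computed in $O(kL)$ time.*

*Proof.* Since $A$ is non-decreasing,
$$(A\oplus R_1)(l)=\max\{A(l-l_t)+g_t:\ t\text{ regular},\ l_t\le l\}.\tag{2}$$
Define
$$P_i(l)=\max_a\{A(l-(p_i-a))+F(p_i)-F(a)\},$$
where $a$ ranges over the integers in the first $i$ ascents with $p_i-a\le l$. Each $P_i$ is non-decreasing.

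The maximum over the $i$-th ascent alone equals $(A\oplus U_i)(l)$. Indeed, by the monotonicity of $A$, the terms of this convolution with $x>p_i-v_{i-1}$ are dominated by the term with $x=p_i-v_{i-1}$. Thus $P_1=A\oplus U_1$, and for $i>1$,
$$P_i(l)=\max\big\{(A\oplus U_i)(l),\ \ P_{i-1}(l-(p_i-p_{i-1}))+F(p_i)-F(p_{i-1})\big\}.$$
The second term is omitted when $l<p_i-p_{i-1}$.

By the same domination argument, $(P_i\oplus V_i)(l)$ is the maximum in (2) over the intervals whose right endpoint lies in the $i$-th descent. Therefore
$$A\oplus R_1=\max_{1\le i\le k}\,(P_i\oplus V_i).$$
This takes $2k$ applications of Fact 1 and $O(kL)$ further operations. The maximizing endpoints are carried along with the values. □

Applying Lemma 6 once per movement would take $O(km\omega)$ time. The next lemma halves both the number of intervals and the length budget.

**Lemma 7.** *Let $j>\sigma+1$. Choose $s\in\{\sigma,\sigma+1\}$ with $s\equiv j\pmod2$, and put $j'=(j-s)/2$. Then*
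$$R_j=D\oplus R_1^{\oplus s},\qquad\text{where}\quad D(x)=2R_{j'}(\lfloor x/2\rfloor).$$

*Proof.* Every term on the right is the gain of two copies of a multiset of $j'$ regular intervals, together with $s$ further regular intervals, within the length budget. So the right side is at most the left side.

Conversely, take a multiset attaining $R_j(l)$ as in Lemma 4. At most $\sigma\le s$ of its distinct intervals have odd multiplicity. It therefore contains at least $(j-s)/2=j'$ disjoint pairs of equal intervals. Choose $j'$ such pairs, and let $x$ be their total length. Their gain is at most $D(x)$. The remaining $s$ intervals have gain at most $R_s(l-x)$. □

**Theorem 8.** *Task 1 can be solved in $O(k\omega\min\{m,\sigma\})$ time.*

*Proof.* We compute $R_j$ on $\{0,\dots,L\}$ recursively, starting with $j=m-1$ and $L=\omega$. There are three cases.

(a) If $L=0$, return the value $0$.

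(b) If $L\ge1$ and $j\le\sigma+1$, apply Lemma 6 $j$ times to the zero array.

(c) Otherwise, compute $R_{j'}$ on $\{0,\dots,\lfloor L/2\rfloor\}$ recursively. Form the non-decreasing array $D$ of Lemma 7, and apply Lemma 6 $s$ times to it.

Each call applies Lemma 6 at most $\min\{m,\sigma+1\}$ times and makes at most one recursive call. The values of $L$ over all calls sum to at most $2\omega$, which gives the bound. □

We can now state the main result.

**Theorem 9.** *If the steps of $f$ have integer length, MEC-Problem can be solved deterministically in $O(k\omega\min\{m,k,\log\omega\})$ time.*

*Proof.* Apply Theorems 5 and 8, and evaluate (1) in $O(\omega)$ time. To recover a solution, store the maximizing intervals and trace back from the optimal term of (1). An interval chosen at depth $h$ of the recursion receives multiplicity $2^h$. □

### 4.3. Many local maxima

When $k$ is close to $\omega$, a general convolution algorithm is preferable. A different halving argument avoids the logarithmic overhead of repeated squaring.

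**Lemma 10.** *Let $B$ be an array on $\{0,\dots,L\}$, possibly with entries $-\infty$. Then $B^{\oplus m}$ can be computed with at most three convolutions for each index range $\{0,\dots,\lfloor L/2^h\rfloor\}$, $0\le h\le\log_2L$.*

*Proof.* The cases $m\le2$ and $L=0$ are immediate. Otherwise choose $s\in\{1,2\}$ with $s\equiv m\pmod2$. Compute $B^{\oplus(m-s)/2}$ recursively on $\{0,\dots,\lfloor L/2\rfloor\}$, and pad it with $-\infty$ to an array $E$ on $\{0,\dots,L\}$. We claim that
$$B^{\oplus m}=B^{\oplus s}\oplus E\oplus E.$$
The right side is clearly at most the left side. For the converse, let $l_1\ge\dots\ge l_m$ attain an entry of $B^{\oplus m}$. Split $l_{s+1},\dots,l_m$ into two groups according to the parity of the index. Each member of a group is at most its predecessor, and these predecessors lie outside the group. Hence each group has sum at most $L/2$, and its value is bounded by the corresponding entry of $E$. □

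**Theorem 11.** *Let $\rho>1$. Suppose that $(\max,+)$-convolution of length-$L$ arrays of polynomially bounded integers takes deterministic time $O(L^\rho)$. Then MEC-Problem with integer step lengths and heights $\omega^{O(1)}$ can be solved in $O(\omega^\rho)$ time.*

*Proof.* Let $G(l)$ be the maximum gain of an integer interval of length $l$. With $A(x)=F(\omega-x)$ and $B(x)=-F(x)$, we have $G(l)=(A\oplus B)(\omega-l)$. Since $G$ is non-decreasing, Lemma 1 gives $I^*=G^{\oplus m}(\omega)$.

Apply Lemma 10, replacing $-\infty$ by a sufficiently negative integer of polynomial size. Use the assumed algorithm on ranges of length at least $\sqrt\omega$, where the entries are polynomial in the length. Use the quadratic algorithm on shorter ranges. The total time is $O(\omega^\rho)$. Appending indices as low-order digits makes each convolution return its maximizers, from which a solution is traced back in $O(\omega)$ time. □

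## 5. Steps of rational length

We now allow arbitrary rational edges. Scaling makes them integers, but may make $\omega$ exponential in the input size.

### 5.1. Few local maxima

**Theorem 12.** *For every fixed $k$, MEC-Problem with rational step lengths can be solved in polynomial time.*

*Proof.* Scale the edges to integers. For the exceptional interval $[a,b]$ of Theorem 3, try all $O(n^2)$ choices of closed steps containing $a$ and $b$. For a fixed choice, $F(a)$ and $F(b)$ are affine in the real variables $a\le b$.

Introduce non-negative integer variables $x_i,y_i$, for $1\le i\le k$, and a real variable $z_S$ for each step $S$. Let $l_S$ and $\alpha_S$ be the length and height of $S$. Let $c_S$ stand for $x_i$ if $S$ lies in the $i$-th ascent, and for $y_i$ if it lies in the $i$-th descent. Maximize
$$\sum_i(y_i-x_i)F(p_i)+\sum_S\alpha_Sz_S+F(b)-F(a)$$
subject to
$$\sum_ix_i=\sum_iy_i=m-1,\qquad \sum_{i\le j}x_i\ge\sum_{i\le j}y_i\quad(1\le j\le k),$$
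$$0\le z_S\le c_Sl_S,\qquad \sum_i(y_i-x_i)p_i+\sum_Sz_S+b-a\le\omega .$$

Take a solution as in Theorem 3. Each regular interval consists of a core $[p_i,p_j]$, a left part in the $i$-th ascent, and a right part in the $j$-th descent. Let $x_i$ and $y_j$ count the cores starting at $p_i$ and ending at $p_j$. Let $z_S$ be the total overlap of the left and right parts with $S$. This is a feasible point of value $I^*$.

Conversely, take any feasible point. The prefix inequalities let us pair starts and ends in sorted order to form $m-1$ cores. For each $i$ with $x_i>0$, extend every core starting at $p_i$ to the left by $\sum_S z_S/x_i$, where the sum is over the $i$-th ascent. These extensions cover the highest steps of the ascent first, so together they gain at least $\sum_S\alpha_Sz_S$. Extend to the right in the same way. Adding $[a,b]$ gives a feasible solution whose gain is at least the objective value.

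Lenstra (1983, Section 5) finds a solution of a rational mixed integer linear system, or reports that none exists, in polynomial time when the number of integer variables is fixed. Here that number is $2k$. Since $I^*$ is an integer by Lemma 1, binary search on the objective completes the proof. □

### 5.2. One extra movement

For real $\lambda$, define
$$\mu(\lambda)=\max_t\,(g_t-\lambda l_t),\qquad\psi(\lambda)=\lambda\omega+m\mu(\lambda),$$
where $t$ ranges over all subintervals of $[0,\omega]$. The function $(a,b)\mapsto F(b)-F(a)-\lambda(b-a)$ is affine on each cell that the edges cut out of the triangle $0\le a\le b\le\omega$. So the maximum is attained by an interval whose endpoints are edges, and $\psi$ is convex and piecewise linear.

Summing $g_t\le\lambda l_t+\mu(\lambda)$ over an optimal solution gives
$$I^*\le\psi(\lambda)\qquad\text{for all }\lambda\ge0.\tag{3}$$
Since $\psi(\lambda)\ge\lambda\omega$, the function $\psi$ has a minimizer on $[0,\infty)$.

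**Lemma 13.** *A minimizer $\lambda^*$ of $\psi$ on $[0,\infty)$ can be found in $O(n)$ time.*

*Proof.* For an edge $\theta$, put $\phi_\theta(\lambda)=F(\theta)-\lambda\theta$. For a block $X$ of consecutive edges, define
$$\mathrm{lo}_X=\min_{\theta\in X}\phi_\theta,\qquad \mathrm{hi}_X=\max_{\theta\in X}\phi_\theta,\qquad \mu_X=\max_{\theta,\theta'\in X,\ \theta\le\theta'}(\phi_{\theta'}-\phi_\theta).$$
If $X$ immediately precedes $Y$, the three functions for $X\cup Y$ are
$$\min\{\mathrm{lo}_X,\mathrm{lo}_Y\},\qquad\max\{\mathrm{hi}_X,\mathrm{hi}_Y\},\qquad\max\{\mu_X,\mu_Y,\mathrm{hi}_Y-\mathrm{lo}_X\}.\tag{4}$$

We maintain an open range $J$ containing all minimizers, and a partition of the edges into $N$ blocks. For each block, the three functions are affine on $J$ and stored explicitly. For $\lambda\in J$, a pass over the blocks using (4), with ties broken by slope, gives both one-sided derivatives of $\psi$ in $O(N)$ time. Such a *test* either shows that $\lambda$ is a minimizer or shrinks $J$ to one side of $\lambda$.

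Start with singleton blocks, whose functions are affine everywhere. If the right derivative of $\psi$ at $0$ is non-negative, return $0$. Otherwise set $J=(0,\infty)$.

In each round, form $\lfloor N/2\rfloor$ pairs of consecutive blocks. For each pair, the affine functions compared in (4) have at most five crossing points. Four times in succession, test the median of the crossing points that remain in $J$. Then at most $\frac5{16}\lfloor N/2\rfloor$ of them remain. So at least half of the pairs have no crossing point in $J$, and we merge each such pair into one block.

With linear-time selection, a round takes $O(N)$ time and reduces $N$ by a constant factor. If only one block remains, $\psi$ is affine on the open range $J$ and has a minimizer there, so any point of $J$ is a minimizer. □

**Theorem 14.** *For rational step lengths, one can find in $O(n)$ time at most $m+1$ intervals with total length $\omega$ and gain at least $\psi(\lambda^*)\ge I^*$. One can also find in $O(n)$ time a feasible solution with gain at least $\frac m{m+1}\psi(\lambda^*)$.*

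*Proof.* Among the intervals between edges that attain $\mu(\lambda^*)$, let $t^-$ be a shortest one and $t^+$ a longest one. Write $l^-$ and $l^+$ for their lengths. Both are found by a pass as in Lemma 13.

The right derivative of $\psi$ at $\lambda^*$ is $\omega-ml^-$, so $ml^-\le\omega$. If $\lambda^*>0$, the left derivative $\omega-ml^+$ is non-positive. If $\lambda^*=0$, then $t^+=[0,\omega]$. In both cases $ml^+\ge\omega$.

Let $q\in\{0,\dots,m\}$ be the largest integer for which
$$r=\omega-ql^+-(m-q)l^-$$
is non-negative. Then $r\le l^+$. Let $t'$ be the prefix of $t^+$ of length $r$. We have $g_{t'}\ge\lambda^*r$, since otherwise the rest of $t^+$ would have a value greater than $\mu(\lambda^*)$.

Take $q$ copies of $t^+$, $m-q$ copies of $t^-$, and $t'$. Their length is $\omega$, and their gain is
$$m\mu(\lambda^*)+\lambda^*(\omega-r)+g_{t'}\ \ge\ \psi(\lambda^*).$$
Inequality (3) gives the first claim. Deleting a member of least gain gives the second. □

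### 5.3. An approximation scheme

**Theorem 15.** *For rational step lengths and $0<\varepsilon<1$, a feasible solution with gain at least $(1-\varepsilon)I^*$ can be found in $O(n+\varepsilon^{-4})$ time.*

*Proof.* If $m+1\ge1/\varepsilon$, use Theorem 14. Otherwise let $\Lambda=\psi(\lambda^*)$. By (3) and Theorem 14, $I^*\le\Lambda\le2I^*$. Put
$$\delta=\frac{\varepsilon\Lambda}{4m},\qquad N=\lfloor4m/\varepsilon\rfloor=O(\varepsilon^{-2}).$$
For each integer $i$ with $0\le i\delta\le F(\omega)$, let $u_i^-$ and $u_i^+$ be the least and greatest solutions of $F(u)=i\delta$. Since $F(\omega)\le I^*\le\Lambda$, we have $i\le N$, and a sweep finds all these points in $O(n+N)$ time.

Set $\ell(0)=0$. For $1\le q\le N$, set $\ell(q)=\min_i(u^-_{i+q}-u_i^+)$, where an empty minimum is $+\infty$. Each finite $\ell(q)$ is the length of an interval of gain $q\delta$.

Every interval $t=[a,b]$ admits an integer $q$ with
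$$g_t-2\delta\le q\delta\le g_t\qquad\text{and}\qquad\ell(q)\le l_t.$$
To see this, put $i=\lceil F(a)/\delta\rceil$ and $i'=\lfloor F(b)/\delta\rfloor$. If $i'>i$, then $[u_i^+,u_{i'}^-]\subseteq t$, and $q=i'-i$ works. Otherwise $g_t<2\delta$, and $q=0$ works.

Apply this to the members of an optimal solution. The resulting integers sum to some $q\le N$ with $(-\ell)^{\oplus m}(q)\ge-\omega$ and
$$q\delta\ge I^*-2m\delta\ge(1-\varepsilon)I^*.$$
We compute $\ell$ directly and $(-\ell)^{\oplus m}$ by Lemma 10, in $O(N^2)$ time in total. We then take the largest index whose entry is at least $-\omega$ and trace back its intervals. □

## 6. On the NP-hardness of MEC-Problem

Díaz-Báñez et al. (2024, Section 7) conjectured NP-hardness when both step lengths and intervals are unrestricted. We show that it holds already for the integer instances of Section 4.

**Theorem 16.** *With binary input, deciding whether $I^*$ reaches a given threshold is NP-complete. It remains so when the edges are integers, $f$ takes only the values $0$ and $1$, and $m\le n$.*

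### 6.1. Subset Sum reduction

*Proof of Theorem 16.* After scaling the edges to integers, Theorem 3 and Lemma 4 give an optimal solution with at most $\sigma+1$ distinct integer intervals. Hence the problem is in NP.

Take an instance of the NP-complete Subset Sum problem, with positive integers $s_1,\dots,s_r\le\tau$ and target $\tau$. We first apply the standard encoding by digits. Put
$$K=r\tau+1,\qquad W=\tau+K\sum_{h=1}^r(r+1)^{h-1}.$$
Consider the $2r$ distinct numbers $K(r+1)^{h-1}+z$, where $1\le h\le r$ and $z\in\{0,s_h\}$. Each is at most $W$.

In a sum of $r$ of these numbers, with repetitions allowed, the parts $z$ total less than $K$ and each index $h$ occurs at most $r$ times. The sum therefore equals $W$ exactly when every $h$ occurs once and the parts $z$ total $\tau$.

Replace each of the $2r$ numbers $w$ by $2(W+w)$. Call the results $\beta_1<\dots<\beta_{2r}$, and set
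$$m=r,\qquad\omega=2(r+1)W.$$
Then $2W<\beta_i\le4W\le\omega$. The Subset Sum instance is solvable if and only if $\omega$ is a sum of $m$ of the $\beta_i$, with repetitions allowed.

Let $f$ equal $1$ on $[0,\beta_1)$ and on each $[(\beta_{i-1}+\beta_i)/2,\ \beta_i)$, $2\le i\le2r$, and let it equal $0$ elsewhere. Its edges are integers of polynomial bit length, and $m\le n\le4r$.

The function $\Phi(x)=2F(x)-x$ has slopes $\pm1$ and satisfies
$$\Phi(x)=\beta_1-\min_i|x-\beta_i|.$$
Thus $\Phi\le\beta_1$, with equality exactly at the points $\beta_i$. Also $\Phi(0)=0$. Half of any gap between consecutive $\beta_i$ is less than $\beta_1$, so $\Phi>0$ on $(0,\beta_{2r}]$. Beyond $\beta_{2r}$, the function $\Phi$ decreases. Consequently, every interval $t=[a,b]$ satisfies
$$2g_t-l_t=\Phi(b)-\Phi(a)\le\beta_1,$$
with equality if and only if $t=[0,\beta_i]$ for some $i$.

Summing over a solution gives $2I^*\le\omega+m\beta_1$. Equality holds if and only if there are $m$ intervals of the form $[0,\beta_i]$ with total length exactly $\omega$. Hence $I^*\ge(\omega+m\beta_1)/2$ if and only if the Subset Sum instance is solvable. □

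**Remark 1.** Unless P = NP, the factor $\omega$ in Theorem 9 cannot be replaced by a polynomial in $n$, $m$ and $\log\omega$. Under the same assumption, Theorem 12 does not extend to unbounded $k$, and the extra movement in Theorem 14 cannot be avoided in polynomial time.

## 7. Conclusions

For integer step lengths, the cost of solving MEC-Problem can be bounded in terms of the angular range and the number of local maxima alone, by $O(k\omega\log\omega)$. For rational step lengths, the problem is NP-hard, but it is polynomial for fixed $k$ and admits a fully polynomial approximation scheme. If one further rotation is acceptable, linear time suffices to collect at least the optimal energy. The algorithms have been analysed but not tested experimentally.

We leave two questions open. The first is whether $O(k\omega)$ time is achievable for all $k$ and $m$; we prove no lower bound matching Theorem 9. The second is whether the guarantee of Theorem 14 has an analogue in the model with changing weather of Díaz-Báñez et al. (2025).
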